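# How many nondominated points can the augmented weighted Tchebycheff method miss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented weighted Tchebycheff method reaches every nondominated point of a finite problem if its augmentation parameter $\rho$ is small enough. We determine how many points can be lost when $\rho$ is larger. Consider a fixed number $k\ge 2$ of integer-valued criteria, each confined to $M$ consecutive values on the nondominated set, and let $\rho\to0$ with $\rho M\to\infty$. With the ideal point as reference point, the worst-case number of nondominated points that are optimal for no weight vector is asymptotic to $k(k-1)^2\rho M^{k-1}\ln(1/\rho)$. Lowering the reference point by a fixed fraction of $M$ in every criterion removes the logarithm, and we find the exact constant in this case too. The proof also gives an asymptotically sharp bound on the number of nondominated points with a large trade-off. For two criteria we analyze the sequential algorithm with preset $\rho$ and local ideal points. Its worst-case loss is asymptotic to $2\sqrt\rho\,M$ with the classical weights, and to $4\rho M$ with weights adjusted to $\rho$.

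*Keywords:* Augmented weighted Tchebycheff norm; Discrete multicriteria optimization; Trade-offs; Antichains

## 1. Introduction

Steuer and Choo [12] added an $l_1$-term with coefficient $\rho>0$ to the weighted Tchebycheff norm, so that every minimizer is nondominated. In return, some nondominated points may cease to be minimizers for any choice of weights. Dächert, Gorski and Klamroth [3] determined how large $\rho$ may be in an integer-valued bicriteria problem before this can happen. If both objectives have range $M$, their bound is about $1/(2M)$.

For large ranges this value is tiny, and numerical considerations favor a preset value such as $10^{-2}$ or $10^{-3}$. The known theory then says only that completeness can fail. This paper asks *how many* points can be lost.

### 1.1. Terminology and definitions

We minimize $k\ge2$ criteria over a finite outcome set $Z\subset\mathbb Z^k$, and we put $d:=k-1$. Inequalities between vectors are componentwise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the unit vectors, $|z|$ for the $l_1$-norm, and $t^+:=\max\{t,0\}$.

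The nondominated set $Z_E$ is an *antichain*: no two distinct points of it satisfy $b\le z$. Conversely, every nonempty finite antichain in $\mathbb Z^k_{\ge0}$ is the nondominated set of a knapsack problem $\min\{Cx:\sum_l x_l\ge1,\ x\text{ binary}\}$, with its points as the columns of $C$. The *ideal point* is the componentwise minimum of $Z_E$.

We place the reference point at the origin and assume that the ideal point is $A\mathbf 1$ for an integer $A\ge0$, with

$$Z_E\subseteq\{A,\dots,B-1\}^k,\qquad B:=A+M. \tag{1}$$

Thus the reference point is the ideal point if $A=0$, and a utopia point if $A>0$. For $\rho>0$ and weights $w\ge0$ with $|w|=1$, the augmented weighted Tchebycheff norm is

$$\|z\|^w_\rho:=\max_j w_j|z_j|+\rho|z|.$$

All its minimizers over $Z$ lie in $Z_E$. A point $z\in Z_E$ is *hidden* if for every $w$ there is $b\in Z_E$ with $\|b\|_\rho^w<\|z\|_\rho^w$. No rule for choosing weights finds such a point. We denote by $H_k(\rho,M,A)$ the largest number of hidden points in any instance as above.

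### 1.2. Literature review

Steuer and Choo [12] derive a safe value of $\rho$ from the complete nondominated set. The bicriteria bound in [3] needs only the side lengths of the current search box. Further rules that guarantee completeness, also for more criteria or modified norms, are given by Dächert [2] and by Holzmann and Smith [8]. For $\rho=0$ every nondominated point is a minimizer, and Helfrich et al. [7] describe the associated weight sets.

Losses under a preset $\rho$ were observed by Ralphs et al. [10] and in [3], where $\rho=0.01$ missed on average 6–8% of the nondominated points of random knapsack instances. We are not aware of an earlier worst-case estimate of these losses. It is well known that $\rho$ limits the trade-offs, in the sense of Geoffrion [6], at the points that are found; see Kaliszewski [9]. This describes which points are at risk, but does not count them.

The largest antichains in a grid were found by de Bruijn et al. [1]; under (1) their size is of order $M^{k-1}$. Engel et al. [5] bound the measure of an antichain by that of its projections, and Dong and Mu [4] treat cone orders. These results bound the whole antichain. Our extremal instances lie close to the facets of a cube, as do those in [5]. Our upper bound is modeled on the one-dimensional rising sun lemma of Riesz [11], and our lower bound uses a Vitali-type exhaustion.

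### 1.3. Goals and outline

Our main goal is the exact asymptotic behavior of $H_k$ for every fixed $k$, as $\rho\to0$ and $\rho M\to\infty$ (Theorem 2.8). For $k\ge3$ a competitor can hide a point by improving several criteria at once. We therefore split each hidden point fractionally among the criteria, so that the shares of each criterion telescope along rays from the reference point. A packing of simplices that respects dominance shows that this argument loses nothing asymptotically.

Sections 2.1–2.4 carry out this program. Section 2.5 treats large trade-offs, and Section 2.6 the bicriteria case with $\rho M$ constant. Section 3 analyzes the sequential algorithm of [3,10] with a preset parameter. Section 4 concludes.

## 2. Points hidden by the augmentation term

### 2.1. Covered points

For $u\in\mathbb R^k_{>0}$ and distinct $z,b\in Z_E$, define

$$S(u):=\sum_j\frac1{u_j},\qquad L(z,b):=\sum_j(z_j-b_j)^+,\qquad \theta_i(z,b):=\frac{(z_i-b_i)^+}{L(z,b)},$$

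$$g(z,b,u):=\rho S(u)L(z,b)-\Big(\max_j\frac{b_j}{u_j}-1\Big).$$

Here $L(z,b)\ge1$ is the total improvement that $b$ offers over $z$, and $\theta_i$ is the share of criterion $i$ in it.

**Lemma 2.1.** *Let $z$ be hidden and let $u\in\mathbb R^k_{>0}$ satisfy $u\ge z$. Then $g(z,b,u)>0$ for some $b\in Z_E\setminus\{z\}$.*

**Proof.** Take $w_j:=1/(S(u)u_j)$ and a point $b$ with $\|b\|^w_\rho<\|z\|^w_\rho$. Multiplying by $S(u)$ gives

$$\max_j\frac{b_j}{u_j}-1\le\max_j\frac{b_j}{u_j}-\max_j\frac{z_j}{u_j}<\rho S(u)(|z|-|b|)\le\rho S(u)L(z,b).\qquad\square$$

The *cell* of $z$ is the open cube $z+(0,1)^k$. We call $z$ *covered* if for every $u$ in its cell there is $b\in Z_E\setminus\{z\}$ with $g(z,b,u)>0$. Hidden points are covered.

Inside the cell, the first inequality in the proof is strict, so a tie between $z$ and another point also gives $g>0$. Hence every point that is not covered is the *unique* minimizer for some positive weight vector.

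Let $u$ lie in the cell of a covered point $z$. For each $i$, maximize the product $\theta_i(z,b)\,g(z,b,u)$ over $b\in Z_E\setminus\{z\}$. If the maximum is positive, let $\Theta_i(u)$ be the largest value of $\theta_i(z,b)$ among the maximizers. Otherwise set $\Theta_i(u):=0$. These functions are measurable, being determined by finitely many comparisons of continuous functions.

**Lemma 2.2.** *On the cell of a covered point, $\sum_i\Theta_i(u)\ge1$.*

**Proof.** Let $b^*$ maximize $g(z,\cdot,u)$. If $\theta_i(z,b^*)>0$, the point $b$ defining $\Theta_i(u)$ satisfies

$$\Theta_i(u)\,g(z,b,u)\ge\theta_i(z,b^*)\,g(z,b^*,u)>0.$$

Since $0<g(z,b,u)\le g(z,b^*,u)$, we obtain $\Theta_i(u)\ge\theta_i(z,b^*)$. The numbers $\theta_i(z,b^*)$ sum to one. $\square$

### 2.2. An upper bound

Fix an integer $m$ with $1\le m\le B$. Let $K_m$ be the set of covered points $z\ge m\mathbf 1$, and set each $\Theta_i$ to zero outside the cells of these points. Put

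$$S_m(u):=\sum_j\frac1{\max\{u_j,m\}}.$$

We state the key estimate for the last criterion; the others are symmetric.

**Lemma 2.3.** *Let $\omega\in(0,B]^d$ with $\max_j\omega_j=B$, and let $0<\varphi<1$. Then*

$$\sum_{a\in\mathbb Z}\int_0^1\Theta_k(t\omega,a+\varphi)\,dt\le\rho\int_A^B S_m(\omega,v)\,dv.$$

**Proof.** Let $z^1,\dots,z^r$ be the points of $K_m$ whose cells contain some $(t\omega,a+\varphi)$. We may assume $r\geq 1$. The cell of $z^\nu$ contains this point exactly when $a=z^\nu_k$ and $t$ lies in an open interval $I_\nu=(t_\nu^-,t_\nu^+)\subseteq(0,1)$. For such $t$ we have $z_j^\nu=\lfloor t\omega_j\rfloor$ for $j\le d$.

Suppose that $\mu\ne\nu$, $t\in I_\mu$, $t'\in I_\nu$ and $t\le t'$. Then $z^\mu_j\le z^\nu_j$ for $j\le d$, which forces $z_k^\mu>z_k^\nu$. We can therefore number the points so that

$$z_k^{\nu-1}<z_k^\nu,\qquad t^-_{\nu-1}\ge t^+_\nu,\qquad z_j^{\nu-1}\ge z_j^\nu\quad(j\le d). \tag{2}$$

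Define

$$\tau(b):=\max_{j\le d}\frac{b_j}{\omega_j},\qquad \varepsilon_\nu(t):=\rho\, tS(t\omega,z_k^\nu+\varphi)=\rho\Big(\frac t{z_k^\nu+\varphi}+\sum_{j\le d}\frac1{\omega_j}\Big).$$

Only points $b\in Z_E$ with $b_k<z^\nu_k$ have $\theta_k(z^\nu,b)>0$. Such a point has $b_j\ge z_j^\nu+1$ for some $j\le d$. Consequently,

$$\tau(b)\ge t\quad\text{for }t\in[t_\nu^-,t_\nu^+]. \tag{3}$$

At $u=(t\omega,z_k^\nu+\varphi)$ we also have $b_k/u_k<1$, so $\max_j b_j/u_j=\tau(b)/t$. It follows that $t\,\theta_k(z^\nu,b)\,g(z^\nu,b,u)$ equals

$$f_{\nu,b}(t):=(z_k^\nu-b_k)\,\varepsilon_\nu(t)-\theta_k(z^\nu,b)\,(\tau(b)-t).$$

Let $F_\nu$ be the maximum of $0$ and all $f_{\nu,b}$ with $b_k<z_k^\nu$. Each $f_{\nu,b}$ is affine with slope at least $\theta_k(z^\nu,b)$. Thus $F_\nu'(t)\ge\Theta_k(t\omega,z_k^\nu+\varphi)$ at all but finitely many $t\in I_\nu$, and

$$\int_{I_\nu}\Theta_k(t\omega,z_k^\nu+\varphi)\,dt\le F_\nu(t_\nu^+)-F_\nu(t_\nu^-). \tag{4}$$

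With the conventions $z_k^0:=A$ and $F_0:=0$, we claim that

$$F_\nu(t_\nu^+)\le F_{\nu-1}(t_{\nu-1}^-)+(z_k^\nu-z_k^{\nu-1})\,\varepsilon_\nu(t_\nu^+). \tag{5}$$

The right-hand side is nonnegative, so it suffices to bound each $f_{\nu,b}(t_\nu^+)$. If $b_k\ge z_k^{\nu-1}$, which always holds for $\nu=1$, the bound follows from (3). Otherwise $b$ also takes part in $F_{\nu-1}$, and (2) and (3) give

$$\theta_k(z^{\nu-1},b)\le\theta_k(z^\nu,b),\qquad 0\le\tau(b)-t_{\nu-1}^-\le\tau(b)-t_\nu^+,\qquad \varepsilon_{\nu-1}(t^-_{\nu-1})\ge\varepsilon_\nu(t_\nu^+).$$

For the first inequality, note that passing from $z^\nu$ to $z^{\nu-1}$ reduces the improvement that $b$ offers in criterion $k$, and does not reduce it in any other. Therefore

$$f_{\nu-1,b}(t^-_{\nu-1})\ge f_{\nu,b}(t_\nu^+)-(z_k^\nu-z_k^{\nu-1})\,\varepsilon_\nu(t_\nu^+),$$

which proves (5).

By (4), (5) and $F_r\ge0$, the sum in the lemma is at most $\sum_\nu(z_k^\nu-z_k^{\nu-1})\varepsilon_\nu(t_\nu^+)$. Finally, $t_\nu^+\le1$, $\omega\ge m\mathbf 1$ and $z_k^\nu\ge m$ imply that $\varepsilon_\nu(t_\nu^+)\le\rho S_m(\omega,v)$ for all $v\in[z_k^{\nu-1},z_k^\nu]$. $\square$

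**Theorem 2.4.** *Under (1), for all $\rho>0$ and integers $1\le m\le B$,*

$$\#K_m\le kd\,\rho M^d\Big(1+d\,\frac BM\int_A^B\frac{dv}{\max\{v,m\}}\Big). \tag{6}$$

*In particular, the number of covered points, and hence $H_k(\rho,M,A)$, is at most*

$$kd\,\rho M^d\Big(1+d\,\frac BM\ln\frac BA\Big)\qquad\text{if }A\ge1, \tag{7}$$

$$\rho M^d\big(kd^2\ln(1/\rho)+k^3\big)\qquad\text{if }A=0\text{ and }1/M\le\rho\le1. \tag{8}$$

**Proof.** The cells are disjoint and have volume one, so Lemma 2.2 gives $\#K_m\le\sum_i\int\Theta_i(u)\,du$.

For $i=k$, write $u=(t\omega,a+\varphi)$, where $\omega$ lies on one of the $d$ facets $\{\omega_j=B\}$ of $[0,B]^d$. On each facet the Jacobian is $Bt^{d-1}\le B$, and only $\omega\in[A,B]^d$ contributes. By Lemma 2.3 and the symmetry of $S_m$,

$$\int\Theta_k(u)\,du\le dB\rho\int_{[A,B]^d}S_m(p,B)\,dp=d\rho\Big(M^d+dBM^{d-1}\int_A^B\frac{dv}{\max\{v,m\}}\Big).$$

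The same bound holds for every $i$, proving (6). Taking $m=A$ gives (7).

For (8), take $m=\lceil\rho M\rceil\le2\rho M$. The integral in (6) is then at most $1+\ln(1/\rho)$. At most $M^{k-2}$ points of an antichain share a given value of a given coordinate. Hence at most $kmM^{k-2}\le2k\rho M^d$ points have a coordinate below $m$. It remains to note that $kd(1+d)+2k\le k^3$. $\square$

### 2.3. Instances with many hidden points

For $b\in\mathbb Z^k$ and integers $R\ge1$, $h>k$, define the *block*

$$G(b,R,h):=\{b\}\cup\{b+(q,-\delta):\ q\in\mathbb Z^d_{\ge0},\ \delta\in\{1,\dots,h\},\ |q|=R+\delta\}.$$

Its points other than the *apex* $b$ have equal coordinate sums and are incomparable with $b$. So a block is an antichain. Call such a point *inner* if $q\ge\mathbf 1$ and $k\le\delta<h$. The number of inner points is

$$\sum_{\delta=k}^{h-1}\binom{R+\delta-1}{d-1}\ge(h-k)\frac{R^{d-1}}{(d-1)!}. \tag{9}$$

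**Lemma 2.5.** *Suppose that $G(b,R,h)\subseteq Z_E$. An inner point $z$ is hidden if $h\le R\,\rho z_kS(z+d\mathbf 1)$.*

**Proof.** Assume that $z$ is a minimizer for $w$, and let $\alpha:=\max_iw_iz_i$. For each $j\le k$, the point $z-\mathbf 1+ke_j$ belongs to the block and has the same $l_1$-norm as $z$. These points are nonnegative, so $z\ge\mathbf 1$ and $\alpha>0$.

The weighted coordinates of $z-\mathbf 1+ke_j$ with index $i\ne j$ are smaller than $\alpha$. Optimality of $z$ therefore forces $w_j(z_j+d)\ge\alpha$. Dividing by $z_j+d$ and summing gives $\alpha S(z+d\mathbf 1)\le1$. Hence $w_k\le1/(z_kS(z+d\mathbf 1))$.

The apex exceeds $z$ only in coordinate $k$, by $\delta<h$, and $|b|=|z|-R$. Thus $\|b\|_\rho^w-\|z\|_\rho^w\le w_k\delta-\rho R<0$, a contradiction. $\square$

In the first $d$ coordinates a block occupies a simplex. We need to pack such simplices densely without creating dominance. Call a sequence of sets $P_1,\dots,P_n\subset\mathbb R^d$ *ordered* if $p\in P_\mu$, $p'\in P_\nu$ and $p\le p'$ imply $\mu\le\nu$. The sets of an ordered sequence are disjoint.

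**Lemma 2.6.** *For each $\eta>0$ there is a finite ordered sequence of simplices*

$$T_\nu=c^\nu+\{q\in\mathbb R^d_{>0}:|q|<r_\nu\}\subseteq(0,1)^d$$

*with total volume at least $1-\eta$.*

**Proof.** Let $V$ be the supremum of the attainable volumes. Start with the simplex $\{q\in\mathbb R^d_{>0}:|q|<1\}$. Follow it by the open cubes of a fine grid that lie in $(0,1)^d\cap\{|q|>1\}$, listed by nondecreasing coordinate sum of their lower corners. This sequence is ordered.

It stays ordered when each cube is replaced by a scaled copy of a packing with volume close to $V$. Letting the mesh tend to zero gives $V\ge1/d!+(1-1/d!)V$, so $V=1$. $\square$

In the next lemma, limits are taken along a sequence of parameters with $\rho\to0$ and $\rho M\to\infty$. Implied constants may depend on $k$ and $\eta$.

**Lemma 2.7.** *Fix $0<\eta<1$. Suppose we are given finitely many open axis-parallel cubes $Q\subseteq(A,B-\eta M)^d$, with side lengths $\ell_Q$, numbers $\varepsilon_Q>0$ and integer levels $\lambda_Q\ge0$, such that, uniformly in $Q$:*

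1. *$\varepsilon_Q\to0$, $\varepsilon_Q\ell_Q\to\infty$ and $\varepsilon_Q\ell_Q=O(\rho M)$;*
2. *$\varepsilon_Q\le\rho z_kS(z+d\mathbf 1)$ for all $z\in Q\times[B-\eta M,B]$;*
3. *$\lambda_Q=o(1/\rho)$, and $\lambda_Q<\lambda_{Q'}$ whenever $Q\ne Q'$ and $p\le p'$ for some $p\in Q$, $p'\in Q'$.*

*Then*

$$H_k(\rho,M,A)\ge(1-\eta-o(1))\,kd\sum_Q\varepsilon_Q\ell_Q^d.$$

**Proof.** Fix a packing $T_1,\dots,T_n$ from Lemma 2.6 and scale a copy into each cube $Q$. Consider its $\nu$-th simplex, with corner $c$ and size $r=r_\nu\ell_Q$. Put

$$R:=\Big\lfloor\frac{r-k}{1+\varepsilon_Q}\Big\rfloor,\qquad h:=\lfloor\varepsilon_QR\rfloor,\qquad b_j:=\lfloor c_j\rfloor+1\quad(j\le d).$$

Since $d+R+h<r$, the projection of $G(b,R,h)$ to the first $d$ coordinates lies in this simplex. By condition 1, $R\sim r$ and $h\sim\varepsilon_Qr\to\infty$.

Let $h^*=O(\rho M)$ be an integer exceeding all the values $h$, and set

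$$b_k:=B-1-(n\lambda_Q+\nu)h^*.$$

As $\lambda_Qh^*=o(M)$ and $h^*=o(M)$, the last coordinates of all block points eventually lie in $(B-\eta M,B-1)$.

Suppose that $z$ and $z'$ belong to different blocks and $z_j\le z'_j$ for all $j\le d$. The ordering of the packing and condition 3 show that the block of $z$ has the smaller index $n\lambda_Q+\nu$. Hence $z_k>z'_k$. The union of the blocks is therefore an antichain, and it remains one when we add $(A,\dots,A,B-1)$.

Let $Z_E$ be the union of the $k$ copies of this set obtained by cyclically permuting the coordinates. In each copy exactly one coordinate exceeds $B-\eta M$, and different copies use different coordinates. So $Z_E$ is an antichain satisfying (1), with ideal point $A\mathbf 1$.

By condition 2 and Lemma 2.5, all inner points in all copies are hidden. By (9), a block has at least $(1-o(1))\varepsilon_Qr^d/(d-1)!$ inner points. This is $(1-o(1))\,d\varepsilon_Q$ times the volume of its simplex. Summing over simplices, cubes and copies proves the claim. $\square$

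### 2.4. The exact asymptotics

**Theorem 2.8.** *Fix $k\ge2$, and let $\rho\to0$ and $\rho M\to\infty$.*

1. *With the ideal point as reference point,*
$$H_k(\rho,M,0)\sim k(k-1)^2\,\rho M^{k-1}\ln(1/\rho).$$
2. *If $A/M\to\sigma\in(0,\infty)$, then*
$$H_k(\rho,M,A)\sim k(k-1)\Big[1+(k-1)(1+\sigma)\ln\Big(1+\frac1\sigma\Big)\Big]\rho M^{k-1}.$$

**Proof.** The upper bounds are (8) and (7). For the lower bounds we apply Lemma 2.7 with $1/\eta$ a fixed integer greater than 3, and then let $\eta\to0$.

*Part 1.* Put

$$a_n:=(1+\eta)^n\rho M\ln(1/\rho),\qquad \ell_n:=a_{n+1}-a_n=\eta a_n,$$

and use all $n\ge0$ with $a_{n+1}\le\eta M$. There are at least $(1-o(1))\eta^{-1}\ln(1/\rho)$ such indices.

For each of them and each $i\le d$, consider the slab in which $a_n<p_i<a_{n+1}$ and all other coordinates lie in $(\eta M,M-\eta M)$. Fill it with a grid of cubes of side $\ell_n$. Since $\ell_n\le\eta M$, their total volume is at least $\ell_n((1-3\eta)M)^{d-1}$. Give these cubes the value

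$$\varepsilon_Q:=(1-3\eta)\rho M/a_n.$$

Condition 1 holds because $\varepsilon_Q\le1/\ln(1/\rho)$ and $\varepsilon_Q\ell_n=(1-3\eta)\eta\rho M$. Since $a_0\to\infty$, condition 2 eventually follows from

$$z_kS(z+d\mathbf 1)\ge\frac{z_k}{z_i+d}\ge\frac{(1-\eta)M}{(1+2\eta)a_n}\ge\frac{(1-3\eta)M}{a_n}.$$

Points in slabs with different $i$ are incomparable. For fixed $i$, assign consecutive levels first by $n$, and within a slab by the sum of the grid indices. Slab $n$ needs at most $dM/\ell_n$ levels. In total this is $O(M/a_0)=o(1/\rho)$, so condition 3 holds. Finally,

$$\sum_Q\varepsilon_Q\ell_Q^d\ge(1-o(1))\,d(1-3\eta)^d\rho M^d\ln(1/\rho),$$

which gives the lower bound.

*Part 2.* Divide $(A,B-\eta M)^d$ into grid cubes of side $\eta M$, and let $\lambda_Q$ be the sum of the grid indices. Let $\varepsilon_Q$ be the largest number satisfying condition 2. Then $\lambda_Q=O(1)$, and $\varepsilon_Q/\rho$ stays between positive constants. So conditions 1 and 3 hold.

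The function $z_kS(z)$ is invariant under scaling and uniformly continuous near $[\sigma,1+\sigma]^k$. Taking first the given limit and then $\eta\to0$, the Riemann sums $\sum_Q\varepsilon_Q\ell_Q^d/(\rho M^d)$ therefore tend to

$$\int_{[\sigma,1+\sigma]^d}\Big(1+(1+\sigma)\sum_{j\le d}\frac1{p_j}\Big)dp=1+d(1+\sigma)\ln(1+1/\sigma).\qquad\square$$

The logarithm comes from points that are nearly ideal in one criterion. Aiming at such a point requires small weights on the other criteria, and the augmentation term easily outweighs them. A utopia point at distance proportional to $M$ keeps the required weights bounded away from zero.

### 2.5. Points with large trade-offs

The results have a consequence that involves no scalarization. If $Z_E$ has at least two points, define the *total trade-off* of $z\in Z_E$ by

$$\operatorname{tr}(z):=\max_{b\in Z_E\setminus\{z\}}\frac{\sum_j(z_j-b_j)^+}{\max_j(b_j-z_j)}.$$

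Geoffrion's trade-off [6] has a maximum in place of the sum, so the upper bound below applies to it as well.

**Corollary 2.9.** *For every $T>0$, an antichain in $\{0,\dots,M-1\}^k$ has at most*

$$k(k-1)M^{k-1}/T$$

*points with $\operatorname{tr}(z)>T$. For fixed $k$, this bound is asymptotically attained as $T\to\infty$ and $M/T\to\infty$.*

**Proof.** Translate the antichain by $A\mathbf 1$ with $A\geq 1$, and put $\rho:=1/(kT)$. Write $\delta:=\max_j(b_j-z_j)\ge1$. On the cell of $z$ we have

$$g(z,b,u)\ge\frac{L(z,b)}{TB}-\frac\delta A.$$

For large $A$, every point with $\operatorname{tr}(z)>T$ is thus covered. The proof of (7) uses only the inclusion (1), and as $A\to\infty$ that bound tends to $kdM^d/T$.

For sharpness, fix an integer $\sigma\ge1$ and take $A=\sigma M$ and $\rho=A/(kBT)$. If $z$ is hidden, Lemma 2.1 with $u=z$ yields a point $b$ with $\delta/B<\rho kL(z,b)/A$. Hence $\operatorname{tr}(z)>T$. Since $(1+\sigma)\ln(1+1/\sigma)\ge1$, Theorem 2.8 provides at least $(1-o(1))\frac\sigma{1+\sigma}kdM^d/T$ such points. Now let $\sigma\to\infty$. $\square$

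### 2.6. Two criteria near the completeness threshold

Completeness fails at $\rho\approx1/(2M)$ by [3]. A second transition occurs at twice this value.

**Theorem 2.10.** *Fix $\kappa>0$ and write $H:=H_2(\kappa/M,M,0)$.*

1. *If $\kappa\le1/2$, then $H=0$.*
2. *If $1/2<\kappa<1$, then $H$ is positive for large $M$ and bounded as $M\to\infty$.*
3. *If $\kappa>1$, then $H\sim2\ln M\big/\ln\frac\kappa{\kappa-1}$ as $M\to\infty$.*

Part 1 and the positivity in part 2 are essentially the threshold of [3].

**Proof.** Let $z\ge\mathbf 1$ be hidden. By Lemma 2.1 with $u=z$, there are $b\in Z_E$ and $i\in\{1,2\}$ with $b_i<z_i$ and

$$1\le\delta:=b_{3-i}-z_{3-i}<\rho|z|\,(1-b_i/z_i). \tag{10}$$

This is impossible for $\kappa\le1/2$. In that case a point with $z_i=0$ is a minimizer for $w=e_i$, which proves part 1. For $\kappa>1/2$ and large $M$, the middle point of $(0,M-1)$, $(M-2,M-2)$, $(M-1,0)$ is hidden. Indeed, its norm exceeds that of one of the others by at least $\rho(M-3)-1/2$.

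Fix $0<\eta<1$ and put $\kappa':=(1+\eta)\kappa$. By (6), only $O(1)$ hidden points have both coordinates at least $\eta M$. At most two points have a zero coordinate. All remaining hidden points satisfy (10) with $\kappa'$ in place of $\rho|z|$. There are none if $\kappa'\le1$, which proves part 2.

Now let $\kappa>1$, and consider the remaining points for which $i=1$. Take the one with largest $z_1$, and discard all points with first coordinate in $(b_1,z_1]$. There are at most $\delta<\kappa'$ of them. Repeating this produces disjoint intervals, at most one of which has $b_1=0$. For the others, convexity gives

$$\ln(z_1/b_1)>-\ln(1-\delta/\kappa')\ge\delta\ln\frac{\kappa'}{\kappa'-1}.$$

The left-hand sides sum to at most $\ln M$. Treating $i=2$ in the same way and letting $\eta\to0$ gives the upper bound in part 3.

For the lower bound, fix $1<c<\kappa$ and put $\gamma:=c/(c-1)$. Let $a_0:=\lceil\ln M\rceil$ and $a_n:=\lceil\gamma(a_{n-1}+1)\rceil$, continuing while $a_n\le M/\ln M$. This gives $(1+o(1))\ln M/\ln\gamma$ terms. Let $Z_E$ consist of the points

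$$(0,M-1),\qquad(a_n,M-2-2n),\qquad(a_n+1,M-3-2n)$$

and their mirror images in the diagonal.

Suppose that $z=(a_n,M-2-2n)$ with $n\ge1$ is a minimizer for $w$. Comparison with $z+(1,-1)$ gives $w_2z_2\le w_1(a_n+1)\le a_n+1$, as in Lemma 2.5. For the preceding point $b=(a_{n-1}+1,z_2+1)$ we then have

$$\|b\|_\rho^w-\|z\|_\rho^w\le\frac{a_n+1}{z_2}-\frac\kappa M\Big(\frac{a_n}c-1\Big).$$

This is negative for large $M$, since $a_n\ge\ln M$ and $z_2=M-O(\ln M)$. So these points and their mirror images are hidden. Let $c\to\kappa$. $\square$

## 3. The sequential algorithm with a preset parameter

An algorithm tries only a few weight vectors, and it may move the reference point. We now bound its loss for $k=2$.

### 3.1. Setup

The algorithm of [3,10] starts with the two lexicographic minima. For adjacent known points $z^1,z^2$ with $z^1_1<z^2_1$, it minimizes $\|z-s\|_\rho^w$ over the outcomes in the box spanned by them, breaking ties arbitrarily. A new point is inserted into the list. If $z^1$ or $z^2$ is returned, the pair is *closed*.

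Let $x:=z_1^2-z_1^1$ and $y:=z_2^1-z_2^2$ be the side lengths of the box. Its *local ideal point* is $(z_1^1,z_2^2)$. We compare two rules.

- **Classical weights.** Here $s$ is the ideal or the local ideal point. With $U:=z_1^2-s_1$ and $V:=z_2^1-s_2$, take $w=(V,U)/(U+V)$. These weights are designed for $\rho=0$, but they are also used with preset $\rho$ in [3,10].
- **Balanced weights.** Here $s$ is the local ideal point and
$$w=(1+2\rho)\frac{(y,x)}{x+y}-\rho\mathbf 1.$$
If this vector has a negative entry, arbitrary weights are used. The formula is that of [3, Theorem 2.2], solved for given $\rho$. It puts $z^1$ and $z^2$ on the same contour.

### 3.2. Results

**Theorem 3.1.** *Let $Z_E\subseteq\{0,\dots,M-1\}^2$ and $0<\rho<1$.*

1. *With classical weights, the algorithm misses at most $2\sqrt\rho\,M$ points using local ideal points, and at most $(4\sqrt\rho+6\rho)M$ using the ideal point. On some instance, both variants miss at least $2\lfloor(\sqrt\rho-\rho)(M-1)\rfloor-2$ points.*
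2. *With balanced weights it misses at most $4\rho M$ points. On some instance it misses at least $4\rho(M-1)/(1+6\rho)-2$ points.*

**Proof.** Write a point strictly between $z^1$ and $z^2$ as $z=(z_1^2-p,\,z_2^1-q)$ with integers $p,q\ge1$. Distinct nondominated points have distinct $p$ and distinct $q$. At termination, the values $x+y$ of the closed pairs sum to less than $2M$.

*Part 1.* With classical weights,

$$\|z-s\|_\rho^w-\min_{i=1,2}\|z^i-s\|_\rho^w=\rho\big(\max\{x,y\}-p-q\big)-\min\{w_1p,w_2q\}. \tag{11}$$

This is nonnegative if the pair is closed. The number of points between a closed pair is therefore at most

$$\rho\max\{x,y\}\Big(\frac1{w_1}+\frac1{w_2}\Big)=\rho\max\{x,y\}\frac{(U+V)^2}{UV}. \tag{12}$$

For a local ideal point, (12) equals $\rho(x+y)^2/\min\{x,y\}$. The number is also at most $\min\{x,y\}$, hence at most the geometric mean $\sqrt\rho\,(x+y)$ of the two bounds. Summing gives $2\sqrt\rho\,M$.

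For the ideal point, at most $2\sqrt\rho\,M$ missed points have $1\le z_i-s_i\le\sqrt\rho\,M$ for some $i$. All others lie in boxes with $\sqrt\rho\,M<U,V<M$. There $(U+V)^2/(UV)\le3+1/\sqrt\rho$, so (12) contributes at most $(2\sqrt\rho+6\rho)M$ in total.

For the example, put $X:=M-1$ and $n:=\lfloor(\sqrt\rho-\rho)X\rfloor$; we may assume $n\ge2$. Then $n\le X/4$ and $n^2\le\rho X(X-2n)$. Take the point $(n,n)$ and the points $(X-p,p)$ and $(p,X-p)$ for $0\le p<n$. The first subproblem returns $(n,n)$.

For the pair $(n,n),(X,0)$, both variants have $x=X-n$, $y=n$ and $w_1\le n/X$. The $n-1$ points in between have $p+q=n$ and $w_1p<n^2/X\le\rho(X-2n)$. So (11) is positive for all of them, and the pair is closed. The other pair is symmetric.

*Part 2.* Put $\xi:=\rho(x+y)/(1+2\rho)$. If a balanced weight is negative, then $\min\{x,y\}<\xi$, and fewer than $\xi$ points lie between the pair. Otherwise $z^1-s$ and $z^2-s$ have a common norm $\alpha$, and

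$$\|z-s\|_\rho^w-\alpha=\max\big\{\rho(y-q)-(w_1+\rho)p,\ \ \rho(x-p)-(w_2+\rho)q\big\}. \tag{13}$$

If this is nonnegative, then $p<\xi$ or $q<\xi$. A closed pair thus loses fewer than $2\rho(x+y)$ points, and the total is at most $4\rho M$.

For the example, let $n$ be the largest integer strictly below $4\rho X/(1+6\rho)$. Take $(0,X)$, $(X,0)$ and the points $(X-p,X-q)$ with $p,q\ge1$ and $p+q=n$. For each of the latter, (13) is at least $\rho(X-n)-(\frac12+\rho)\frac n2>0$. So the first pair is closed and all of them are missed. $\square$

### 3.3. Summary

Table 1 collects the bicriteria results. With classical weights, losses already occur for $\rho$ of order $M^{-2}$, far below the threshold for hidden points. The balanced rule improves the worst case from order $\sqrt\rho\,M$ to order $\rho M$, with the same type of subproblem and the same $\rho$.

**Table 1.** Worst-case number of missed points for two criteria, as $\rho\to0$ and $\rho M\to\infty$, up to factors $1+o(1)$.

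| Reference point | Weights | Missed points |
|---|---|---|
| Ideal point | Classical | Between $2\sqrt\rho\,M$ and $4\sqrt\rho\,M$ |
| Local ideal points | Classical | $2\sqrt\rho\,M$ |
| Ideal point | All | $2\rho M\ln(1/\rho)$ |
| Utopia point, offset $\sigma M$ | All | $2\big(1+(1+\sigma)\ln(1+1/\sigma)\big)\rho M$ |
| Local ideal points | Balanced | $4\rho M$ |

## 4. Conclusion

For any fixed number of integer-valued criteria with a common range bound $M$, we determined the worst-case number of hidden points, including the leading constant, as $\rho\to0$ and $\rho M\to\infty$. Two changes improve the worst-case guarantee for a preset $\rho$. A fixed reference point should be offset from the ideal point by a fraction of the range. In the bicriteria algorithm with local ideal points, the weights should account for $\rho$.

Our bounds are absolute counts, so an instance with a sparse nondominated set may still lose a large fraction of it. We have not determined the behavior at $\kappa=1$ in Theorem 2.10, the analogue of that theorem for $k\ge3$, or the constant in the first row of Table 1.
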